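# The Maximal Domain of Uniform Consistency in Cointegrating Regression with an Antipersistent, Heavy-Tailed Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the widest deterministic interval on which a nonlinear cointegrating relation can be estimated uniformly consistently, when the regressor has antipersistent increments driven by innovations with two heavy tails of index $\alpha<2$. Such a regressor is typically of order $n^H$, with $H<1/\alpha$. Nonetheless, uniform consistency on $[-b_n,b_n]$ is attainable if and only if $b_n=o\big((n/\log n)^{1/(1+\alpha(1-H))}\big)$, a threshold that exceeds $n^H$ by a power of $n$. The local linear estimator attains it, even when the regressor is endogenous. Under exogeneity we also obtain the minimax rate, including its logarithmic factors, for every $b_n$ between these two orders. Both results rest on matching upper and lower bounds for the smallest number of observations in a window. These bounds also show that the local time of the limiting linear fractional stable motion is strictly positive on the whole real line, and give its lower envelope at infinity.

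## 1 Introduction

An integrated regressor explores an ever wider region, and it is natural to ask how much of that region can be used. This paper studies the question in the model
$$y_t=m_0(x_t)+u_t,\qquad t=1,\dots,n,\tag{1.1}$$
where $x_t$ is the partial sum of a linear process, and $d_n^{-1}x_n$ has a nondegenerate limit. For the pointwise theory, see Karlsen, Myklebust and Tjøstheim (2007) and Wang and Phillips (2009).

The known domains of uniform convergence have width at most of order $d_n$. Chan and Wang (2014), Wang and Chan (2014) and Gao et al. (2015) work with deterministic intervals of width $o(d_n)$. Duffy (2015) reaches order $d_n$ by using the random set on which an estimate of local time exceeds $\varepsilon$. He shows that, for a finite-variance unit root process, no deterministic interval of that order will serve. For regressors with infinite variance and antipersistent increments, his Section 2.4 suggests a further obstacle: the limiting process is discontinuous, so the support of its local time is expected to have gaps.

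We show that for these regressors, when both tails of the innovations are heavy, the support has no gaps at all. The local time is positive at every point of $\mathbb R$. The sample fills a deterministic interval that is polynomially wider than $d_n$, and we determine the exact order of the widest interval on which $m_0$ can be recovered. To our knowledge this question has not been raised before.

The reason is that a large innovation throws the regressor far out, after which antipersistence brings it back slowly, through the intervening levels. That the extremes of a heavy-tailed moving average trace out its coefficients is well known (Davis and Resnick, 1985). The same mechanism makes the limiting process nowhere bounded (Maejima, 1983). The difficulty here is that each descent is itself disturbed by heavy-tailed noise, and can skip any given level. We must therefore count observations at the *worst* level. For the lower bound, we follow a descent through a sequence of shrinking forecast horizons. For the upper bound, we plant small shocks that make the slowest descents skip a randomly chosen level, and show that this barely changes the law of the regressor.

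**Notation.** $c$ and $C$ denote positive constants that may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$, and $a_n\lesssim_p b_n$ for $a_n=O_p(b_n)$. "W.p.a.1" means with probability approaching one. For an interval $I$, $N_nI:=\#\{1\le t\le n: x_t\in I\}$, and $[z\pm h]:=[z-h,z+h]$.

## 2 Discussion of results

### 2.1 Model and assumptions

**Assumption 1.**

(i) $\{(\epsilon_t,\eta_t)\}$ is i.i.d. For some $\alpha\in(0,2)$, $\epsilon_0$ has a bounded density $g$ with $|x|^{1+\alpha}g(x)\to g_\pm\in(0,\infty)$ as $x\to\pm\infty$. It has mean zero if $\alpha>1$, and is symmetric if $\alpha=1$.

(ii) $x_t=\sum_{s=1}^t\sum_{k\ge0}\phi_k\epsilon_{s-k}$. For some $0<H<\min(1,1/\alpha)$, and with $\kappa:=1/\alpha-H$,
$$\sum_{k\ge0}\phi_k=0,\qquad \phi_k\sim-\kappa k^{-1-\kappa},\qquad \phi_{k+1}-\phi_k=O(k^{-2-\kappa}).$$

(iii) $u_t=\sum_{k\ge0}\theta_k\eta_{t-k}$, where $\sum|\theta_k|<\infty$, $\mathbb E\eta_0=0$, and $\mathbb E[e^{c|\eta_0|}\mid\epsilon_0]\le C$ a.s.

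*Remark 2.1.* Parts (i) and (ii) cover fractionally integrated regressors of order $1-\kappa$ (for non-integer $\kappa$) with Student or symmetric stable innovations. The constant $-\kappa$ is a normalisation. Part (iii) allows both serial correlation and endogeneity. We ask for more regular tails and coefficients than Duffy (2015), and for lighter-tailed disturbances, but we do not need his restriction $H>1/3$.

Let $\hat m_L$ be the local linear estimator with kernel $K$ and deterministic bandwidth $h_n$.

**Assumption 2.** $m_0\in\mathcal M:=\{m\in C^2(\mathbb R):\|m''\|_\infty\le1\}$. The kernel $K$ is a symmetric Lipschitz density supported in $[-1,1]$, with $K(0)>0$.

Both assumptions hold throughout. Put $d_n:=n^H$, $e_n:=n^{1-H}$, and
$$\rho:=\alpha\kappa=1-\alpha H\in(0,1),\qquad \gamma:=\alpha(1+\kappa)=1+\alpha(1-H).$$
Note that $H<1/\gamma<1/\alpha$.

### 2.2 Order estimates

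For $A\ge2$, define
$$\varphi(A):=A^{-\gamma/\rho}(\log A)^{1-1/\rho},\qquad b:=Ad_n,$$
$$\nu:=e_n\varphi(A)=\Big(\frac{n}{b^\gamma\log A}\Big)^{1/\rho}\log A.\tag{2.1}$$
Our basic result is that the sparsest parts of $[-b,b]$ hold of the order of $\nu$ observations per unit length.

**Theorem 2.1.** *Let $n\ge2$, $A\ge2$ and $h\in(0,1]$.*

(i) *For every $\delta>0$ there are $c,C$ such that, if $A\ge C$, $he_n\ge n^\delta$ and $h\nu\ge C\log n$, then*
$$\mathbb P\Big\{\inf_{|z|\le b}N_n[z\pm h]<c\nu h\Big\}\le CA^{-c}.$$

(ii) *For every $\varepsilon>0$ there is a $C$ such that, if $\nu\ge\log A$, the following has probability at least $1-\varepsilon$: at least $d_n$ of the cells $[jh,(j+1)h)\subset[-b,b]$, $j\in\mathbb Z$, each contain at most $C\nu h$ observations.*

The two parts are proved in Sections 4 and 5.

### 2.3 The limiting local time

Let $Z$ be the stable Lévy motion to which the normalised partial sums of $\{\epsilon_t\}$ converge. The finite-dimensional limit of $d_n^{-1}x_{\lfloor nr\rfloor}$ is the linear fractional stable motion
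$$X(r)=\int_0^r(r-s)^{-\kappa}\,dZ(s)+\int_{-\infty}^0[(r-s)^{-\kappa}-(-s)^{-\kappa}]\,dZ(s).$$
On $[0,1]$ it has a continuous occupation density $\mathcal L$. Theorem 3.1 of Duffy (2016), which builds on Jeganathan (2004), gives the weak convergence
$$\frac1{e_n}\sum_{t=1}^nf(x_t-d_na)\rightsquigarrow\mathcal L(a)\int f\tag{2.2}$$
for every compactly supported Lipschitz $f$, in the topology of uniform convergence on compacta.

**Theorem 2.2.** *Almost surely, $\mathcal L(a)>0$ for every $a\in\mathbb R$, and*
$$0<\liminf_{|a|\to\infty}\,|a|^{\gamma/\rho}(\log|a|)^{1/\rho-1}\mathcal L(a)<\infty .$$

*Remark 2.2.* Earlier work on these local times concerns their existence and regularity (Nolan, 1989; Ayache, Roueff and Xiao, 2007). Theorem 2.2 is a counterpart of Ray's (1963) theorem that Brownian local time is positive on the interior of the range. Here that interval is replaced by the whole line, although only one unit of time has elapsed.

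### 2.4 The maximal domain and rates of uniform convergence

Define
$$b_n^*:=(n/\log n)^{1/\gamma},\qquad \|f\|_{b}:=\sup_{|x|\le b}|f(x)|.$$
The *Gaussian model* is the special case in which the $u_t$ are i.i.d. $N(0,1)$ and independent of $\{\epsilon_t\}$. Below, $\inf_{\tilde m}$ ranges over all estimators.

**Theorem 2.3.**

(i) *If $b_n=o(b_n^*)$, there are bandwidths $h_n$ such that $\|\hat m_L-m_0\|_{b_n}\to_p0$, uniformly over $m_0\in\mathcal M$.*

(ii) *If $b_n\ne o(b_n^*)$, then in the Gaussian model there is a $c>0$ such that*
$$\limsup_n\,\inf_{\tilde m}\sup_{m_0\in\mathcal M}\mathbb P\{\|\tilde m-m_0\|_{b_n}\ge c\}>0 .$$

**Theorem 2.4.** *Suppose $2d_n\le b_n=o(b_n^*)$. Put $\nu_n:=e_n\varphi(b_n/d_n)$ and $r_n:=(\log n/\nu_n)^{2/5}$.*

(i) *If $\mathbb E[\eta_0\mid\epsilon_0]=0$ and $h_n=r_n^{1/2}$, then $\|\hat m_L-m_0\|_{b_n}\lesssim_pr_n$, uniformly over $m_0\in\mathcal M$.*

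(ii) *In the Gaussian model, for every $\varepsilon>0$ there is a $c>0$ such that*
$$\liminf_n\,\inf_{\tilde m}\sup_{m_0\in\mathcal M}\mathbb P\{\|\tilde m-m_0\|_{b_n}\ge cr_n\}\ge1-\varepsilon .$$

*Remark 2.3.* When $b_n\asymp d_n$, the rate is $(\log n/e_n)^{2/5}$. When $b_n\ge n^{H+\delta}$ for some $\delta>0$, it is $(b_n/b_n^*)^{2\gamma/(5\rho)}$. For example, take $\alpha=3/2$ and $H=1/2$. The regressor is typically of order $n^{1/2}$, and its largest innovation is of order $n^{2/3}$. The threshold lies strictly between these, at $(n/\log n)^{4/7}$.

*Remark 2.4.* Theorem 2.3(i) allows endogeneity, whereas Theorem 2.4(i) does not. By Theorem 2.2, the random domains of Duffy (2015) contain $[-Ad_n,Ad_n]$, for any fixed $A$, with limiting probability as close to one as desired when his $\varepsilon$ is small. So if his assumptions also hold, his rates for the endogenous case apply on these deterministic intervals. We do not determine the optimal rate under endogeneity when $b_n/d_n\to\infty$.

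Theorems 2.2–2.4 are proved in Section 6.

### 2.5 A heuristic perspective

The following calculation explains (2.1), but plays no part in the proofs. The $j$th largest innovation has size about $(n/j)^{1/\alpha}$, and after $k$ periods its effect has decayed by the factor $k^{-\kappa}$. As it descends through levels of order $b$, it leaves about $(n/(jb^\gamma))^{1/\rho}$ observations per unit length.

The first $M$ descents all skip a given level with a probability that is exponentially small in $M$. The number of effectively distinct levels is a power of $A$. So at the worst level about $\log A$ descents are missing, and summing over $j>\log A$ gives $\nu$.

## 3 Preliminaries

Let $a_i:=\sum_{j=0}^i\phi_j$, with $a_i=0$ for $i<0$. Then $a_i\sim i^{-\kappa}$. Fix $i_0$ such that $\frac12\le i^\kappa a_i\le2$ for $i\ge i_0$. Let $\mathcal F_r:=\sigma(\epsilon_s:s\le r)$ and $\mathbb E_r:=\mathbb E[\,\cdot\mid\mathcal F_r]$. As in Jeganathan (2004) and Duffy (2015), for $0\le r\le t$ we write
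$$x_t=F(r,t)+\sum_{s=r+1}^ta_{t-s}\epsilon_s,\qquad F(r,t):=\sum_{s\le r}(a_{t-s}-a_{-s})\epsilon_s .$$
We call $F(r,\cdot)$ the *forecast* at time $r$. It is extended to real $t$ by linear interpolation, and $F'$ denotes its right derivative in $t$. The error $x_t-F(r,t)$ is independent of $\mathcal F_r$. It has the law of $\xi_{t-r}$, where $\xi_q:=\sum_{i=0}^{q-1}a_i\epsilon_i$.

The next three lemmas are proved in the Appendix.

**Lemma 3.1.** *Let $y>0$.*

(i) *If $\sum_i|c_i|^\alpha\le\varsigma^\alpha$, then for every integer $j\ge1$,*
$$\mathbb P\Big\{\sup_l\Big|\sum_{i=1}^lc_i\epsilon_i\Big|>y\Big\}\le C\Big(\frac\varsigma y\Big)^\alpha,$$
$$\mathbb P\Big\{\Big|\sum_ic_i\epsilon_i\Big|>2jy,\ \max_i|c_i\epsilon_i|\le y\Big\}\le\Big(\frac{C\varsigma}y\Big)^{\alpha j}.$$
*For $\xi_q$, for $x_t-x_{t-q}$, and for their sub-sums, one may take $\varsigma=Cq^H$.*

(ii) *For $q\ge1$, $\mathbb P\{\sup_{t\ge r+q}|F'(r,t)|>y\}\le C(yq^{1-H})^{-\alpha}$. The same holds for any deterministic sub-sum of $F'(r,t)=\sum_{s\le r}\phi_{\lfloor t\rfloor+1-s}\epsilon_s$, for any $r\in\mathbb Z$.*

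**Lemma 3.2.** *Let $p_q$ be the density of $\xi_q$, for large $q$. There is a continuous, strictly positive density $p$, with $|x|^{1+\alpha}p(x)\to g_\pm/(\alpha H)$ as $x\to\pm\infty$, such that*
$$\sup_{x\in\mathbb R}\Big|\frac{q^Hp_q(q^Hx)}{p(x)}-1\Big|\to0\qquad(q\to\infty).$$
*For fixed $l$, the same holds for the density $p_q^{(l)}$ of $\xi_q-a_l\epsilon_l$.*

In particular, for all $t\ge0$, $z\in\mathbb R$, $h>0$ and $Q\ge1$,
$$\sum_{q=0}^Q\mathbb P\{|x_{t+q}-z|\le h\mid\mathcal F_t\}\le C(1+hQ^{1-H}).\tag{3.1}$$

The third lemma is a variant of Propositions 4.1 and 4.2 of Duffy (2016).

**Lemma 3.3.** *There is a $\beta>0$ such that, for $e_n^{-1}\le h\le1$, $|z-z'|\le\Delta\le d_n$ and $y>0$,*
$$\mathbb P\Big\{\frac{|N_n[z\pm h]-N_n[z'\pm h]|}{he_n}>y\big[(he_n)^{-1/2}+(\Delta/d_n)^\beta\big]\Big\}\le Ce^{-cy}.$$

Sections 4 and 5 share the following scales. The constant $\Theta>0$ will be large in the former and small in the latter. Set
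$$M:=\Theta\log A,\quad J:=(n/M)^{1/\alpha},\quad k_0:=(J/b)^{1/\kappa},\quad v_0:=b/k_0,\quad\tau:=v_0^{-1/(1-H)}.$$
About $M$ innovations exceed $J$. An innovation of size $J$ decays to level $b$ in time $k_0$, and is then moving at a speed of order $v_0$. This drift dominates the noise over horizons longer than $\tau$. Once $M\ge1$, direct calculation gives
$$\frac M{v_0}=\Theta^{1-1/\rho}\nu,\qquad\frac{k_0}n=M^{-1/\rho}A^{-1/\kappa},\qquad\Big(\frac\tau{k_0}\Big)^{1-H}=\frac{k_0^H}b\le\frac1A.\tag{3.2}$$

In those two sections $A$ is taken large after $\Theta$ has been fixed, and $o(1)$ refers to $A\to\infty$, uniformly in $n$ and $h$. Constants depend on $\Theta$ only where this is indicated.

## 4 Bounding the signal from below

Write $v:=v_0$ and $R:=\lceil C_0\tau\rceil$. Call a time $r\ge0$ *flat* if
$$|F(r,r+R)|\le b\qquad\text{and}\qquad\sup_{t\ge r+R}|F'(r,t)|\le c_0v .$$
Here $c_0$ is a sufficiently small constant, and $C_0$ is then chosen sufficiently large. Flatness does not refer to any particular level.

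**Lemma 4.1.** *Let $|z|\le2b$ and $v\le h\le1$, with $v$ sufficiently small. There are an integer $B\le Ck_0$ and $\mathcal F_r$-measurable intervals $I_r$ such that, whenever $r$ is flat:*

(i) $\mathbb P\{\epsilon_{r+1}\in I_r\mid\mathcal F_r\}\ge cM/n$;

(ii) *if $\epsilon_{r+1}\in I_r$, then with probability at least $c$ given $\mathcal F_{r+1}$, there are at least $ch/v$ times $t\in(r,r+B]$ with $|x_t-z|\le h$.*

**Lemma 4.2.** *The event $\mathcal E$ that at least $n/2$ of the times $0,\dots,n-B$ are flat has probability at least $1-CA^{-c}$.*

*Proof of Theorem 2.1(i).* After halving $h$, it suffices to treat $z\in h\mathbb Z\cap[-2b,2b]$. The hypotheses imply $A\le n$. By (3.2), $h/v=\Theta^{-1/\rho}h\nu/\log A$. So Lemma 4.1 applies once the constant $C$ in the theorem is large enough relative to $\Theta$.

Fix $z$, and scan $r=0,\dots,n-B$ in order. At each flat time make an *attempt*. If $\epsilon_{r+1}\in I_r$, a *trial* occupies $(r,r+B]$ and the scan resumes at $r+B$. Otherwise it resumes at $r+1$.

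Let $j:=\lceil c'M\rceil$, for a small constant $c'$. By (3.2), $jB=o(n)$. So on $\mathcal E$, fewer than $j$ trials can occur only if at least $n/4$ attempts are made. By Lemma 4.1(i) and comparison with a binomial variable, the probability that this many attempts yield fewer than $j$ trials is at most $e^{-cM}$. Likewise, the probability that $j$ trials occur and fewer than $cj$ of them succeed, in the sense of Lemma 4.1(ii), is at most $e^{-cM}$. Hence
$$\mathbb P\big(\{N_n[z\pm h]<c\,\Theta^{1-1/\rho}\nu h\}\cap\mathcal E\big)\le2A^{-c\Theta}.\tag{4.1}$$

Put $L:=(1+\gamma/\rho)/\beta$ and $\delta':=\min\{H/L,\ \delta/(3L\beta)\}$. If $A\ge n^{\delta'}$, there are at most $Cn^3\le CA^{3/\delta'}$ values of $z$. A union bound in (4.1), with $\Theta$ large, and Lemma 4.2 finish the proof.

If $A<n^{\delta'}$, let $i_1\ge0$ be the largest $i$ with $\Delta_i:=2^ih\le d_nA^{-L}$. The same union bound covers the $O(A^{L+1})$ points of $\Delta_{i_1}\mathbb Z\cap[-2b,2b]$. For each $i\le i_1$, apply Lemma 3.3 to all neighbouring points of $\Delta_i\mathbb Z\cap[-2b,2b]$, with $y=C\log(b/\Delta_i)$. The total failure probability is at most $C/A$. Otherwise, by chaining, the count at each point of the finest grid differs from the count at some point of the coarsest by at most
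$$Che_n\big[n^{-\delta/2}\log^2n+A^{-L\beta}\log A\big]\le Che_nA^{-1-\gamma/\rho}\log A=o(\nu h).\qquad∎$$

*Proof of Lemma 4.1.* We seek a stopping time $\sigma>r$ and an $\mathcal F_\sigma$-measurable $q\in[R,2R]$ such that $\sigma+q\le r+Ck_0$ and
$$|F(\sigma,t)-z|\le CvR\qquad\text{for }t-\sigma\in[q/2,q].\tag{4.2}$$

Suppose these have been found, and let $N$ count the visits to $[z\pm h]$ at these times. Since $vR\le CR^H$, Lemma 3.2 gives $\mathbb E_\sigma N\ge chR^{1-H}\ge ch/v\ge c$. By (3.1),
$$\mathbb E_\sigma N^2\le C(1+hR^{1-H})\mathbb E_\sigma N\le C(\mathbb E_\sigma N)^2.$$
The Paley–Zygmund inequality then gives $N\ge ch/v$ with conditional probability at least $c$. So it is enough to achieve (4.2) with probability at least $1/2$.

Let $D:=z-F(r,r+R)$, so that $|D|\le3b$. If $|D|\le5vR$, let $I_r$ be a fixed bounded interval of probability at least $1/2$. Since $vR\ge1$, flatness gives (4.2) with $\sigma=r+1$ and $q=2R$. By symmetry, it remains to treat $D>5vR$.

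*Starting a descent.* Put $k:=D/v\in(5R,3k_0]$ and $I_r:=[Dk^\kappa,2Dk^\kappa]$. Since $\tau^{1/\alpha}\le Dk^\kappa\le CJ$, part (i) holds. Write $\epsilon_{r+1}=\iota Dk^\kappa$ with $\iota\in[1,2]$, and let $r_0:=r+1$. For $k/4\le q\le2\cdot4^{1/\kappa}k$, flatness gives
$$F(r_0,r_0+q)-z=D[\iota(k/q)^\kappa-1+\vartheta_1],$$
$$F'(r_0,r_0+q)=-v[\kappa\iota(k/q)^{1+\kappa}+\vartheta_2].$$
The errors $\vartheta_1,\vartheta_2$ are uniformly as small as we please, if $c_0$ is small and $R$ is large. Hence $F(r_0,r_0+q_0)=z$ for some $q_0\in[k/2,4^{1/\kappa}k]$. On $V_0:=r_0+[q_0/2,3q_0/2]$ the slope lies in $[-Cv,-2c_1v]$, where $c_1$ depends only on $\kappa$.

*Following the descent.* Suppose that $F(r_i,r_i+q_i)=z$ and $q_i>2R$. Define
$$V_i:=r_i+[q_i/2,3q_i/2],\qquad r_{i+1}:=r_i+\lfloor q_i/4\rfloor,\qquad W_i:=F(r_{i+1},\cdot)-F(r_i,\cdot).$$
Let $\delta_i:=c_2(R/q_i)^{(1-H)/2}$, where $c_2:=c_1(1-0.81^{(1-H)/2})$. Call step $i$ *good* if
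$$|W_i(r_i+q_i)|\le\delta_ivq_i/20\qquad\text{and}\qquad\sup_{V_i}|W_i'|\le\delta_iv .$$

We claim that, while the steps are good, the construction continues with $0.7q_i\le q_{i+1}\le0.81q_i$ and $V_{i+1}\subset V_i$. Indeed, by induction $\sum_{j\le i}\delta_j\le c_1$. So $F(r_{i+1},\cdot)$ has slope in $[-(C+c_1)v,-c_1v]$ on $V_i$. It therefore equals $z$ at a point within $q_i/20$ of $r_i+q_i$, which we call $r_{i+1}+q_{i+1}$. Both assertions follow.

By Lemma 3.1, the probability given $\mathcal F_{r_i}$ that step $i$ is not good is at most
$$C(\delta_ivq_i^{1-H})^{-\alpha}\le CC_0^{-\alpha(1-H)}(R/q_i)^{\alpha(1-H)/2},$$
with $C$ not depending on $C_0$. Along any run these bounds sum to at most $1/2$, if $C_0$ is large. So with probability at least $1/2$ we reach an $i$ with $q_i\in[R,2R]$. Then (4.2) holds with $\sigma=r_i$ and $q=q_i$, and $\sigma+q\in V_0$. ∎

*Proof of Lemma 4.2.* Split $F'(r,\cdot)$ into the sub-sums over $r-k_0<s\le r$ and over $s\le r-k_0$.

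The first exceeds $c_0v/2$ in modulus somewhere on $[r+R,\infty)$ with probability at most $CC_0^{-\alpha(1-H)}\le1/8$. These events are $\lceil k_0\rceil$-dependent in $r$. By Chebyshev's inequality, more than $n/4$ of them occur with probability at most $Ck_0/n$.

By Lemma 3.1 and (3.2), the probability that the second sub-sum exceeds $c_0v/2$ in modulus, or that $|F(r,r+R)|>b$, is at most $CA^{-\alpha}$. By Markov's inequality, more than $n/8$ of these events occur with probability at most $CA^{-\alpha}$. Finally, $B\le n/8$. ∎

## 5 Bounding the signal from above

Now let $\Theta\le1$ and $\nu\ge\log A$. By (3.2), $\tau\ge1$ and $k_0\ge A$. Put $w:=v_0\tau=\tau^H\ge1$.

Call $s\in\{1,\dots,n\}$ a *shock time* if $J<\epsilon_s\le JM^{2/\alpha}$. To each shock time attach
$$\lambda:=(\epsilon_s/J)^{1/\kappa},\quad k:=\lambda k_0,\quad v:=v_0/\lambda,\quad R:=\lceil\tau\lambda^{(1+1/\alpha)/(1-H)}\rceil,\quad\ell:=vR,$$
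adding a subscript $s$ where needed. Then $1\le\lambda\le M^{2/\rho}$, and
$$(R^H/\ell)^\alpha\asymp\lambda^{-1},\qquad R\ge\lambda,\qquad w\le\ell\le wM^C,\qquad R/k=\ell/b\le M^C/A.\tag{5.1}$$
The *epoch* of $s$ is $E_s:=\{t\in\mathbb Z:8^{-1/\kappa}k\le t-s\le16^{1/\kappa}k\}$. During the epoch, $\epsilon_sa_{t-s}$ falls from about $8b$ to about $b/16$, with increments in $[-Cv,-2c_3v]$ for some constant $c_3>0$.

**Lemma 5.1.** *There is an $\{\epsilon_t\}$-measurable event $\mathcal E_1$, of probability $1-o(1)$, such that*
$$\mathbb E\big[\#\{1\le t\le n:t\text{ lies in no epoch},\ x_t\in[b/4,2b]\}\,\mathbf 1_{\mathcal E_1}\big]\le CMk_0 .$$

We next define an operation intended to make the descent in $E_s$ skip a *target* $\zeta\in[b/2,2b]$. It involves large constants $C_1,C_2,C_3$, chosen in that order. Call the elements of $E_s\cap(s+R\mathbb Z)$ *grid times*, and put
$$Y_r:=\max\{F(r,t):t\in E_s,\ t\ge r+R\},\qquad T(\zeta):=\{t\in E_s:|\epsilon_sa_{t-s}-\zeta|\le bA^{-1/2}\}.$$
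The set $T(\zeta)$ is at distance at least $ck$ from both ends of $E_s$. Let $\sigma=\sigma(\zeta)$ be the first grid time $r\in T(\zeta)$ with $Y_r\le\zeta+(C_1+4)\ell$, or $\infty$ if there is none. This is a stopping time.

Let $G:=C_3\ell R^\kappa$. By (5.1), $G=o(J)$. Draw $U$ uniformly from $\{1,\dots,R\}$, and $\epsilon^*$ from the law of $\epsilon_0$ conditioned to lie in $[-2G,-G]$. Given $\epsilon_s$, these draws are independent of each other and of everything else. Put $\pi:=\sigma+R+U$.

*Planting* means replacing $\epsilon_\pi$ by $\epsilon^*$ if $\sigma<\infty$ and $|\epsilon_\pi|\le G/2$, and doing nothing otherwise. Denote the resulting regressor by $x_t^{s,\zeta}$.

**Lemma 5.2.** *If $s$ is a shock time, then*
$$\mathbb E\Big[\int_{b/2}^{2b}\#\{t\in E_s:|x_t^{s,\zeta}-\zeta|\le4\ell\}\,d\zeta\ \Big|\ \epsilon_s\Big]\le CbR/\lambda .$$

*Proof of Theorem 2.1(ii).* The interval $[-b,b]$ contains at least $b/h\ge2d_n$ cells, and at least half of them hold at most $2nh/b\le e_nh$ observations. This settles the case of bounded $A$, so we may take $A$ large.

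*Step 1: planting at a random level.* For a large constant $C_4$, let $\mathcal E_2$ be the event that

- the shock times are more than $16^{1/\kappa}M^{2/\rho}k_0$ apart, and
- $\prod_sC_4\lambda_s\le A^{1/4}$, the product being over shock times.

The first condition fails with probability at most $CM^{2+2/\rho}k_0/n=o(1)$. Since $\mathbb E\sum_s\log(C_4\lambda_s)\le CM$, the second fails with probability at most $C\Theta$. Call a shock time $s$ *active* if both conditions hold for the shock times up to and including $s$. This property is $\mathcal F_s$-measurable. There are at most $\log A$ active times, and on $\mathcal E_2$ every shock time is active.

Let $(z,\omega)$ be uniform on $[b/2,b]\times[0,1]$, independently of everything else. Go through the active times in increasing order. At each, apply the planting operation to the current sequence, with target $\zeta_s:=z+\omega\ell_s$. This neither creates nor destroys shock times. Mark the final innovations, regressor and counts with a tilde.

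By (5.1), a planting in $E_s$ changes $x_t$ and $F(r,t)$, for $t$ beyond $E_s$, by at most $CGk^{-\kappa}\le wM^CA^{-\kappa}$. The sum of all such changes is at most $wA^{-\kappa/2}$. So earlier plantings can alter $\sigma_s$ only if, for some grid time $r$, the original $Y_r$ is within $wA^{-\kappa/2}$ of $\zeta_s+(C_1+4)\ell_s$. Integrating over $z$, this has probability at most
$$C(k/R)\,wA^{-\kappa/2}/b\le CA^{-\kappa/2}$$
for each active $s$. Thus, on $\mathcal E_2$ and outside an event of probability $o(1)$,
$$\begin{aligned}\tilde N_n[z\pm2w]\le{}&\#\{1\le t\le n\text{ in no epoch}:|x_t-z|\le3w\}\\&+\sum_s\#\{t\in E_s:|x_t^{s,\zeta_s}-z|\le3w\}.\end{aligned}$$

By Lemma 5.1, the expectation of the first term on $\mathcal E_1$ is at most $C(w/b)Mk_0=CwM/v_0$. For the second term, given the innovations and the auxiliary draws, $(z,\zeta_s)$ has density at most $2/(b\ell)$, supported on $0\le\zeta_s-z\le\ell$. By Lemma 5.2, each shock time contributes in expectation at most
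$$\frac{12w}{b\ell}\cdot\frac{CbR}\lambda=\frac{Cw}{v_0}.$$
The expected number of shock times is at most $CM$. Now choose $\Theta$ small, and apply Markov's inequality and (3.2). For large $A$,
$$\mathbb P\{\tilde N_n[z\pm2w]>C_\varepsilon\nu w\}\le\varepsilon/10.\tag{5.2}$$

*Step 2: returning to the original law.* We use the second-moment method for mixtures that is familiar from minimax testing (Ingster and Suslina, 2003). Define
$$\chi_s(x):=\mathbf 1\{|x|>G/2\}+\frac{\mathbb P\{|\epsilon_0|\le G/2\}}{\mathbb P\{-2G\le\epsilon_0\le-G\}}\,\mathbf 1\{-2G\le x\le-G\}.$$
Each $\sigma_s$ is a stopping time, and planting changes only one uniformly chosen innovation in $(\sigma_s+R,\sigma_s+2R]$. Therefore, given $(z,\omega)$, the law of $\{\tilde\epsilon_t\}$ has the following density with respect to the law of $\{\epsilon_t\}$:
$$\Lambda_{z,\omega}=\prod_{s\text{ active}}\Lambda^{(s)},\qquad\Lambda^{(s)}:=\frac1{R_s}\sum_{u=1}^{R_s}\chi_s(\epsilon_{\sigma_s(\zeta_s)+R_s+u}).$$
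Here $\Lambda^{(s)}:=1$ if $\sigma_s=\infty$.

Given the past at $\sigma_s$, the factor $\Lambda^{(s)}$ has mean one and second moment at most $1+CG^\alpha/R$. By (5.1) this is at most $C_4\lambda_s$, which fixes $C_4$. Successive conditioning gives $\mathbb E\Lambda_{z,\omega}^2\le A^{1/4}$.

If $|z-z'|>3bA^{-1/2}$, then in every epoch the two sets $T(\zeta_s)$ and $T(\zeta_s')$ are at least $ckA^{-1/2}>2R$ apart. Successive conditioning now gives $\mathbb E\Lambda_{z,\omega}\Lambda_{z',\omega'}=1$. Writing $\langle\cdot\rangle$ for the average over $(z,\omega)$, we obtain
$$\mathbb E(\langle\Lambda\rangle-1)^2\le CA^{-1/4}.$$

Let $\Gamma:=\{z\in[b/2,b]:N_n[z\pm2w]\le C_\varepsilon\nu w\}$. Then (5.2) says that $\mathbb E\langle\Lambda\mathbf 1\{z\notin\Gamma\}\rangle\le\varepsilon/10$. So for large $A$, with probability at least $1-\varepsilon$,
$$\langle\Lambda\rangle\ge\tfrac34,\qquad\langle\Lambda\mathbf 1\{z\notin\Gamma\}\rangle\le\tfrac14,\qquad\langle\Lambda^2\rangle\le A^{1/2}.$$
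On this event, the Cauchy–Schwarz inequality shows that $\Gamma$ has Lebesgue measure $|\Gamma|\ge bA^{-1/2}/8$.

*Step 3: counting cells.* Choose at least $|\Gamma|/(4w)$ points $z\in\Gamma$ that are more than $2w$ apart. Each of the disjoint intervals $[z-2w,z]$ contains at least $w/(2h)$ cells. At least half of these hold at most $4C_\varepsilon\nu h$ observations. This gives at least $|\Gamma|/16\ge d_nA^{1/2}/128$ such cells, which exceeds $d_n$ for large $A$. ∎

*Proof of Lemma 5.1.* Fix an integer $j$ with $\alpha j>1/\kappa$, and put $y:=b/(9j)$. Let $\mathcal E_1$ be the event that

- $|\epsilon_s|\le JM^{2/\alpha}$ for $1\le s\le n$, and
- $|(a_{t-s}-a_{-s})\epsilon_s|\le y$ for all $s\le0<t\le n$.

Since $\max_{t\le n}|a_{t+i}-a_i|\le C(1+i)^{-\kappa}\min\{1,n/(1+i)\}$, we have $\mathbb P(\mathcal E_1^c)\le C/M+CA^{-\alpha}$.

By Lemma 3.1(i), the probability that $x_t\ge b/4$ while all its summands have modulus at most $y$ is at most $CA^{-\alpha j}\le k_0/n$. On $\mathcal E_1$, any other $t$ with $x_t\ge b/4$ has $|a_{t-s}\epsilon_s|>y$ for some $s\in[1,t]$. This forces $1+t-s\le C(|\epsilon_s|/b)^{1/\kappa}$.

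Because $1/\kappa>\alpha$, the expected number of such pairs $(s,t)$ with $|\epsilon_s|\le J$ is at most $Cnb^{-1/\kappa}J^{1/\kappa-\alpha}=CMk_0$.

Consider finally the pairs with $J<|\epsilon_s|\le JM^{2/\alpha}$ and $t$ in no epoch. If $t-s\ge i_0$, then $a_{t-s}\epsilon_s\notin(b/8,4b)$. So $x_t\in[b/4,2b]$ requires $|x_t-a_{t-s}\epsilon_s|\ge b/8$. This event is independent of $\epsilon_s$ and has probability at most $CA^{-\alpha}$. These pairs contribute at most $CM(i_0+M^{2/\rho}k_0A^{-\alpha})\le CMk_0$. ∎

*Proof of Lemma 5.2.* All probabilities are conditional on $\epsilon_s$. Call $t\in E_s$ *regular* if:

- (a) $|x_t-\epsilon_sa_{t-s}|\le bA^{-1/2}/2$;
- (b) $Y_r\le x_t+C_1\ell$ for the last grid time $r<t-2R$, if there is one;
- (c) $Y_r\ge x_t+(C_1+9)\ell$ for every grid time $r<t-C_2R$.

We first show, using Lemma 3.1 and (5.1), that each condition fails with probability at most $C/\lambda$. For (a), the probability is at most $CA^{-\alpha/2}$.

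For (b), apply Lemma 3.1(ii) with the term $\epsilon_s$ omitted. Outside an event of probability $C/\lambda$, the forecast $F(r,\cdot)$ has slope in $[-Cv,0]$ from $r+R$ to the end of the epoch, and also $F(r,t)\le x_t+\ell$. Since $t-r\le3R$, we then have $Y_r=F(r,r+R)\le x_t+C_1\ell$. This fixes $C_1$.

For (c), take $C_2$ to be an even integer, and let $q=2^{i-1}C_2R$ with $i\ge0$. For grid times $r\in[t-4q,t-2q)$, we have $Y_r\ge F(r,t-q)$. The term $\epsilon_s$ contributes at least $2c_3vq$ to $x_{t-q}-x_t$. Outside an event of probability $C(vq^{1-H})^{-\alpha}$, both the rest of $x_{t-q}-x_t$ and $\max_r|F(r,t-q)-x_{t-q}|$ have modulus at most $c_3vq/2$. Then
$$Y_r-x_t\ge c_3vq\ge(C_1+9)\ell,$$
provided $C_2$ is large. The probabilities sum over $i$ to at most $C/\lambda$. We also take $C_2\ge i_0+2$.

Now call $t\in E_s$ a *visit* if $|x_t^{s,\zeta}-\zeta|\le4\ell$. There are three cases.

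*Case 1: $t<\pi$, which includes $\sigma=\infty$.* Here $x_t^{s,\zeta}=x_t$. Suppose $t$ is a regular visit. By (a) and (5.1), the grid time $r$ in (b) exists and lies in $T(\zeta)$. It satisfies $Y_r\le\zeta+(C_1+4)\ell$. Thus $\sigma<t-2R$, which contradicts $t<\pi$.

*Case 2: $t>\sigma+C_2R$.* Here $0\le x_t-x_t^{s,\zeta}\le C\ell$. If $t$ is regular, then (c) gives $x_t\le Y_\sigma-(C_1+9)\ell\le\zeta-5\ell$, so $t$ is not a visit.

In these two cases, a visit therefore requires that $t$ be irregular and $|x_t-\zeta|\le C\ell$. Regularity does not depend on $\zeta$. So these visits contribute at most $C\ell k/\lambda=CbR/\lambda$ to the expected integral.

*Case 3: $\pi\le t\le\sigma+C_2R$.* Suppose that $t\ge\pi+i_0$, that $|\epsilon_\pi|\le G/2$, and that $x_t\le F(\sigma,t)+\ell$. Then
$$x_t^{s,\zeta}\le\zeta+(C_1+5)\ell-\tfrac14G(C_2R)^{-\kappa}<\zeta-4\ell,$$
provided $C_3$ is large. Given $\mathcal F_\sigma$ and $U$, each of the last two suppositions fails with probability at most $C/\lambda$. For each $\zeta$, the expected number of visits in this case is thus at most $i_0+CR/\lambda\le CR/\lambda$. Integrating over $\zeta$ completes the proof. ∎

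## 6 Proofs of the local time bounds and convergence rates

*Proof of Theorem 2.2.* Fix a large $A$, take $h=1$ in Theorem 2.1, and let $n\to\infty$. For part (i), use (2.2) with $f\ge\mathbf 1_{[-1,1]}$. For part (ii), use it with a nonzero $f$ satisfying $0\le f\le\mathbf 1_{[0,1)}$. By the portmanteau theorem,
$$\mathbb P\Big\{\min_{|a|\le A}\mathcal L(a)<c\varphi(A)\Big\}\le CA^{-c},\qquad\mathbb P\Big\{\min_{|a|\le A}\mathcal L(a)\le C_\varepsilon\varphi(A)\Big\}\ge1-\varepsilon.$$

The first bound and the Borel–Cantelli lemma, along $A=2^j$, give positivity of $\mathcal L$ and of the limit inferior. By the second bound, with probability at least $1-\varepsilon$ there are infinitely many $j$ for which some $|z_j|\le2^j$ has $\mathcal L(z_j)\le C_\varepsilon\varphi(2^j)$. Positivity and continuity force $|z_j|\to\infty$. Since $\varphi$ is decreasing, the limit inferior is then at most $C_\varepsilon$. ∎

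For the regression results, we need to compare kernel sums with their own local sample size, at every level. Write $z_t:=(x_t-z)/h_n$ and $S_n(z):=\sum_{t=1}^nK(z_t)$.

**Lemma 6.1.** *Let $n^{-1}\le h_n\le1$. Let $f$ be Lipschitz and supported in $[-1,1]$, let $\mu$ be bounded and measurable, and fix $l\ge0$. For every $\varepsilon>0$ there is a $C$ such that, w.p.a.1, for all $|z|\le n$,*
$$\Big|\sum_{t=1}^nf(z_t)\mu(\epsilon_{t-l})-S_n(z)\,\mathbb E\mu(\epsilon_0)\int f\Big|\le\varepsilon S_n(z)+C\log n .$$

*Proof.* The function $\log p$ is uniformly continuous. So by Lemma 3.2, the mean-one variables
$$\Xi_{q,x}:=p_q^{(l)}(x-a_l\epsilon_0)/p_q(x)$$
satisfy $\sup_x|\Xi_{q,x}-1|\to0$ a.s. as $q\to\infty$. By bounded convergence,
$$\sup_x\mathbb E|\Xi_{q,x}-1|=2\sup_x\mathbb E(1-\Xi_{q,x})_+\to0.$$
Also $p_q(x+y)/p_q(x)\to1$, uniformly over $x\in\mathbb R$ and $|y|\le1$.

Put $X_t:=f(z_t)\mu(\epsilon_{t-l})$ and $\omega_t:=h_np_q(z-F(t-q,t))$. It follows that, given a small $\varepsilon'$, we can fix $q$ such that for all $t\ge q$ and all $z$,
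$$\Big|\mathbb E_{t-q}X_t-\omega_t\,\mathbb E\mu(\epsilon_0)\int f\Big|\le\varepsilon'\omega_t,\qquad\mathbb E_{t-q}X_t^2\le C\omega_t .$$

Along each residue class modulo $q$, the variables $X_t-\mathbb E_{t-q}X_t$ are bounded martingale differences. Since $e^x\le1+x+x^2$ for $|x|\le1$, the products of
$$\exp\{\pm\varepsilon'(X_t-\mathbb E_{t-q}X_t)-\varepsilon'^2\,\mathbb E_{t-q}X_t^2\}$$
along each class are supermartingales. By Markov's inequality, with probability at least $1-2qn^{-4}$,
$$\Big|\sum_{t=1}^nX_t-\mathbb E\mu(\epsilon_0)\int f\cdot\sum_{t=q}^n\omega_t\Big|\le C\varepsilon'\sum_{t=q}^n\omega_t+\frac{Cq}{\varepsilon'}\log n .$$
Apply this also with $(f,\mu)=(K,1)$, and eliminate $\sum\omega_t$. A union bound covers a grid of mesh $h_n/n$, which has $O(n^3)$ points. Between grid points, the kernel sums change by $O(1)$. ∎

*Proof of Theorems 2.3(i) and 2.4(i).* We may enlarge $b_n$ so that $b_n\ge2d_n$. Apply (2.1) at $\max\{b_n,n^{(H+1/\gamma)/2}\}$. Since $\varphi$ is decreasing, this shows that $\nu_n/\log n\to\infty$. Take $h_n=(\log n/\nu_n)^{1/5}$. Then
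$$h_n\to0,\qquad h_n\nu_n/\log n\to\infty,\qquad h_ne_n\ge ce_n^{4/5}.$$
Use Theorem 2.1(i) with $h=ch_n$ and $A=\max\{b_n/d_n,A_0\}$, where $A_0$ is an arbitrarily large constant. Since $K(0)>0$, we obtain
$$\sup_{|z|\le b_n}S_n(z)^{-1}\lesssim_p(\nu_nh_n)^{-1}=o(1/\log n).\tag{6.1}$$

By (6.1) and Lemma 6.1, the matrix $S_n(z)^{-1}\sum_tK(z_t)(1,z_t)'(1,z_t)$ converges in probability to $\operatorname{diag}(1,\int x^2K)$, uniformly over $|z|\le b_n$. A Taylor expansion then gives, w.p.a.1, for all $m_0\in\mathcal M$ and $|z|\le b_n$,
$$|\hat m_L(z)-m_0(z)|\le Ch_n^2+\frac C{S_n(z)}\sum_{i=0}^1\Big|\sum_{t=1}^nz_t^iK(z_t)u_t\Big|.\tag{6.2}$$

Let $\mu(\epsilon_0):=\mathbb E[\eta_0\mid\epsilon_0]$, which is bounded and has mean zero. Put $\eta_t':=\eta_t-\mu(\epsilon_t)$, and split $u_t=u_t'+\sum_l\theta_l\mu(\epsilon_{t-l})$.

Given $\{\epsilon_t\}$, the $\eta_t'$ are independent, centred and uniformly subexponential. The sum $\sum_tz_t^iK(z_t)u_t'$ is a linear form in them. By Young's inequality, its coefficients are bounded and have $\ell^2$ norm at most $CS_n(z)^{1/2}$. Apply Bernstein's inequality on the grid of mesh $h_n/n$, and use $\sum_t|u_t'|=O_p(n)$ between grid points. The contribution of $u_t'$ to (6.2) is then
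$$O_p\big((\log n/(\nu_nh_n))^{1/2}\big)=O_p(r_n).$$
When $\mu=0$, this proves Theorem 2.4(i).

In general, each fixed lag $l$ contributes $o_p(1)$ to (6.2), by Lemma 6.1 and (6.1). The lags $l>l_0$ together contribute at most $C\sum_{l>l_0}|\theta_l|$. Letting $l_0\to\infty$ proves Theorem 2.3(i). ∎

*Proof of Theorems 2.3(ii) and 2.4(ii).* For Theorem 2.3(ii), pass to a subsequence and shrink $b_n$ so that $b_n=cb_n^*$ with $c\le1$. Define $\nu_n$ and $r_n$ as in Theorem 2.4. Then $r_n\asymp1$. In both theorems we now have $\nu_n\ge\log(b_n/d_n)$ and $\nu_n\ge c\log n$, for large $n$.

We use the usual family of bumps (Stone, 1982). Let $h:=c_4(\log n/\nu_n)^{1/5}\le1$. Take $f\in\mathcal M$ supported in $(0,1)$, with $|f|\le1$ and $f(1/2)>0$. Put
$$m_0(x)=h^2\sum_j\omega_jf(x/h-j)\in\mathcal M,$$
where the $\omega_j$ are independent uniform signs. An estimator whose error on $[-b_n,b_n]$ is less than $h^2f(1/2)$ identifies the sign of every cell in that interval.

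Given the regressor, these are independent Gaussian testing problems. In a cell with at most $C\nu_nh$ observations, the Bayes error is at least
$$\Phi\big(-(C\nu_nh^5)^{1/2}\big)\ge n^{-H/2},$$
for small $c_4$ and large $n$, where $\Phi$ is the standard normal distribution function. By Theorem 2.1(ii), with probability at least $1-\varepsilon$ there are $n^H$ such cells. So the probability of identifying every sign is at most $\varepsilon+(1-n^{-H/2})^{n^H}=\varepsilon+o(1)$. Since $h^2=c_4^2r_n$, both results follow. ∎

## Appendix: Proofs of Lemmas 3.1–3.3

*Proof of Lemma 3.1.* Assumption 1(i) gives, for all $x>0$,
$$\mathbb P\{|\epsilon_0|>x\}\le Cx^{-\alpha},\qquad|\mathbb E\epsilon_0\mathbf 1\{|\epsilon_0|\le x\}|\le Cx^{1-\alpha},\qquad\mathbb E\epsilon_0^2\mathbf 1\{|\epsilon_0|\le x\}\le Cx^{2-\alpha}.$$
Truncate $\epsilon_i$ at $y/|c_i|$, centre, and apply Doob's inequality. This proves the first bound in (i), and the same proof works for coefficients in a Hilbert space.

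The second bound follows by Hoffmann-Jørgensen's stopping argument. On the event in question, the partial sums make $j$ successive displacements of more than $y$. Each has conditional probability at most $C(\varsigma/y)^\alpha$.

The value of $\varsigma$ follows from $\sum_{i\le2q}|a_i|^\alpha\le Cq^{\alpha H}$, together with $|a_i-a_{i-q}|\le Cqi^{-1-\kappa}$ for $i>2q$.

For (ii), give sequences $(f_j)_{Q\le j\le2Q}$ the Hilbert norm
$$\|f\|^2:=f_Q^2+Q\sum_{j=Q}^{2Q-1}(f_{j+1}-f_j)^2,$$
so that $\max_j|f_j|\le2\|f\|$. By Assumption 1(ii), $\|(\phi_{j+i})_j\|\le C(Q+i)^{-1-\kappa}$. The $\alpha$th powers of these norms sum over $i\ge0$ to at most $CQ^{-\alpha(1-H)}$. Apply the Hilbert space form of (i), and sum over $Q=2^l\lceil q\rceil$, $l\ge0$. ∎

*Proof of Lemma 3.2.* Let $c_i:=a_i/q^H$, $Y_i:=c_i\epsilon_i$ and $S:=\sum_{i<q}Y_i$. Then $\max|c_i|\to0$ and $\sum|c_i|^\alpha\to1/(\alpha H)$, and $c_i>0$ for $i\ge i_0$. So $S$ converges in law to a strictly stable variable with Lévy density $g_\pm|x|^{-1-\alpha}/(\alpha H)$. Since $g_\pm>0$, its density $p$ has the stated properties.

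The characteristic function $\psi$ of $\epsilon_0$ lies in $L^2$, and satisfies $|\psi(\lambda)|\le\exp(-c\min\{|\lambda|^\alpha,1\})$. Using only the summands with $i\ge q/2$, we find for large $q$ that
$$|\hat p_q(\lambda)|\le e^{-c|q^H\lambda|^\alpha}\quad(|\lambda|\le q^\kappa),\qquad\int_{|\lambda|>q^\kappa}|\hat p_q|\le Ce^{-cq}.\tag{A.1}$$
By Fourier inversion, the density of $S$ converges uniformly to $p$. The same bounds show that the sums over even and over odd $i$ have uniformly bounded densities.

It remains to treat $q,|x|\to\infty$ jointly. Fix $j$ with $\alpha j>1+\alpha$. Split the density of $S$ at $x$ according to whether or not $\max_i|Y_i|\le|x|/(5j)$.

If this inequality holds, then either the even or the odd sum has modulus at least $|x|/2$. Integrate out the other sum and use Lemma 3.1(i). This part of the density is at most $C|x|^{-\alpha j}=o(|x|^{-1-\alpha})$.

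For the remaining part, let $g_i$ be the density of $Y_i$ (omitting any zero summands), and put $S_i:=S-Y_i$. Decomposing by the largest summand, this part equals
$$\sum_i\mathbb E\Big[g_i(x-S_i)\,\mathbf 1\Big\{|x-S_i|>\max\Big(\frac{|x|}{5j},\ \max_{i'\ne i}|Y_{i'}|\Big)\Big\}\Big].$$
We have $g_i(y)\le C|c_i|^\alpha|y|^{-1-\alpha}$. So the events $\{|S_i|+\max_{i'\ne i}|Y_{i'}|>|x|^{1/2}\}$, each of probability at most $C|x|^{-\alpha/2}$, contribute $o(|x|^{-1-\alpha})$ in total. Off these events the indicator equals one, and $g_i(x-S_i)\sim g_i(x)$ uniformly in $i$. Finally,
$$\sum_ig_i(x)\sim\frac{g_\pm}{\alpha H}|x|^{-1-\alpha}\sim p(x).$$
Deleting one fixed summand changes none of these steps. ∎

*Proof of Lemma 3.3.* Choose $\beta\in(0,1/2]$ with $H(1+2\beta)<1$. Let $f:=h^{-1}(\mathbf 1_{[z\pm h]}-\mathbf 1_{[z'\pm h]})$ and $S:=\sum_{t=1}^nf(x_t)$. Then $|\hat f(\lambda)|\le C\min\{1,|\Delta\lambda|^{2\beta}\}$. For large $q$, Fourier inversion and (A.1) give
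$$|\mathbb E_tf(x_{t+q})|\le C\Delta^{2\beta}q^{-H(1+2\beta)}+Ce^{-cq}.$$
For the remaining $q$, use $|f|\le1/h$. It follows that
$$\sum_{q=0}^n|\mathbb E_tf(x_{t+q})|\le W:=C[h^{-1}+e_n(\Delta/d_n)^{2\beta}]\le Ce_n .$$
Expanding the square and using (3.1),
$$\mathbb E_r\Big(\sum_{t=r}^nf(x_t)\Big)^2\le2W\,\mathbb E_r\sum_{t=r}^n|f(x_t)|\le Ce_nW.$$
With $V^2:=Ce_nW$, we therefore have $|\mathbb E_0S|\le V$, and $\mathbb E_r(S-\mathbb E_{r-1}S)^2\le V^2$ a.s. for every $r\ge1$. Under the latter condition, the John–Nirenberg inequality for martingales (Garsia, 1973, Chapter III) gives $\mathbb P\{|S-\mathbb E_0S|>yV\}\le Ce^{-cy}$. Since $V\le Ce_n[(he_n)^{-1/2}+(\Delta/d_n)^\beta]$, the lemma follows. ∎
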